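\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Exact rates for the distance to Gaussian mixtures]{The exact rate of the Moment-SOS hierarchy for the closest Gaussian mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\tau$ be the squared Wasserstein distance from a probability measure $\mu$ on $\R^d$ to the mixtures of nondegenerate Gaussians with parameters in a compact basic semi-algebraic set $S$. Lasserre introduced semidefinite relaxations whose values $\tau_n$ increase to $\tau$ when $\mu$ has an exponential moment. We determine the speed of this convergence, in every dimension and for every such $S$.
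(i) We prove that $\tau-\tau_n\le C/\Lambda_n$, where $\Lambda_n$ is the $n$-th partial sum of the Carleman series of $\mu$. Moreover, every feasible point of the relaxation can be rounded to a finite mixture at an extra cost of at most $C/\Lambda_n$, with no rank condition.
(ii) This order is optimal on every class of measures defined by bounds on the even moments, and no method that uses the same moments does better. The worst-case error is of order $1/n$ for bounded supports, $1/\sqrt n$ for sub-Gaussian tails and $1/\log n$ for exponential tails. The hierarchy converges on the whole class if and only if the Carleman series of the class diverges.
(iii) For each finitely supported $\mu$ other than a Dirac mass, the error is exactly of order $1/n$. So on such empirical measures the convergence is never finite.
\end{abstract}

\maketitle

\section{Introduction}

Fitting a Gaussian mixture with a prescribed number of components is a nonconvex problem. It becomes convex, though infinite-dimensional, when the unknown is the mixing measure itself. Lasserre \cite{Las} took this route to compute the $2$-Wasserstein distance from a measure $\mu$, known through its moments, to the Gaussian mixtures with parameters in a compact set. He wrote the problem as a transport problem with one free marginal and applied the Moment-SOS hierarchy. His convergence theorem \cite[Theorem 3.5 and Section 4]{Las} states that the resulting lower bounds tend to the exact value whenever
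\begin{equation}\label{exp-mom}
\int e^{a|x|}\dd\mu(x)<\infty\quad\text{for some }a>0 .
\end{equation}
\DJ ura\v{s}inovi\'c, Lasserre and Magron \cite{DLM} extended the scheme to other parametric families, replaced \eqref{exp-mom} by Carleman's condition, and applied it to empirical measures. Neither convergence statement comes with a rate. In both papers a mixture is extracted from a relaxation under a rank condition.

Rates are known for several neighbouring problems. For polynomial optimization over an Archimedean quadratic module, the worst-case error at order $n$ is of order $(\log n)^4/n^2$ \cite{ZG,BGH}. The bounds for generalized moment problems in \cite{STL,GM} also assume compact supports, as does the hierarchy for optimal transport of Mula and Nouy \cite{MN}. Transport between true measures under finitely many moment constraints is studied in \cite{ACEL,DNP}, with error estimates for localized test functions. Wasserstein bounds for univariate measures with close moments are given in \cite{KV,RW}. These results do not cover the hierarchy of \cite{Las}. Its coupling is a pseudo-moment sequence on the whole of $\R^{2d}$, with no support constraint, and its second marginal is the image of another pseudo-moment sequence.

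\subsection*{Statement of the problem and contribution}

\paragraph{Statement of the problem}
The Gaussians are indexed by $\theta\in\R^p$. The mean $m(\theta)\in\R^d$ is a polynomial of degree at most $1$, and the symmetric matrix $\Sigma(\theta)$ is a polynomial of degree at most $2$. This covers both parametrizations of \cite{Las}: $\theta=(m,\sigma)$ with $\Sigma=\sigma^2$ when $d=1$, and $\theta=(m,\Sigma)$ in general. The parameter set is
\begin{equation}\label{def-S}
S=\{\theta\in\R^p:\ g_1(\theta)\ge0,\ldots,g_J(\theta)\ge0\}\neq\emptyset,\qquad g_1(\theta)=R^2-|\theta|^2,
\end{equation}
where $R>0$, the $g_l$ are polynomials, and $\Sigma\succeq0$ on $S$. We call $(m,\Sigma,g_1,\ldots,g_J)$ the \emph{model}. It is \emph{nondegenerate} if $\Sigma\succ0$ on $S$, which is the case of interest in \cite{Las}. The quantity to compute is
\begin{equation}\label{def-tau}
\tau=\tau(\mu)=\min_{\phi\in\PP(S)}W_2(\mu,\nu_\phi)^2,\qquad
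\nu_\phi=\int_S\cN(m(\theta),\Sigma(\theta))\dd\phi(\theta).
\end{equation}
The minimum exists because $\PP(S)$ is weakly compact and $\phi\mapsto\nu_\phi$ is $W_2$-continuous. The relaxation of order $n$, recalled in \eqref{relax}, uses the moments of $\mu$ up to degree $2n$ and has value $\tau_n\le\tau$. We ask how large $\tau-\tau_n$ can be.

\medskip
\paragraph{Contribution}
The answer is given by the partial Carleman sum
\begin{equation}\label{def-Lambda}
\Lambda_n(\mu)=\min_{1\le i\le d}\ \sum_{k=1}^n b_{i,k},\qquad
b_{i,k}=\Big(\int(1+x_i^2)^k\dd\mu\Big)^{-1/2k}.
\end{equation}
In I--III the model is nondegenerate and otherwise arbitrary.

I. For every $\mu$ with finite moments, $\tau-\tau_n\le C/\Lambda_n(\mu)$ (Theorem \ref{th-main}). We need no regularity of $\mu$, no interior point of $S$ and no constraint qualification. The proof rounds any feasible point of the relaxation to a finitely supported mixing measure on $S$. For compactly supported $\mu$ the bound is $O(1/n)$, although the Carleman sums of the Gaussian marginal grow only like $\sqrt n$.

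II. On any class of the form $\{\mu:\int x_i^{2k}\dd\mu\le M_k^{2k}\ \forall i,k\}$ with $1\le M_1\le M_2\le\cdots$, the worst-case error has exact order $(\sum_{k\le n}1/M_k)^{-1}$ (Theorem \ref{th-sharp}). In particular the sharp rate under \eqref{exp-mom} is $1/\log n$. The lower bound holds for every method based on the moments up to degree $2n$.

III. For each finitely supported $\mu$ with at least two atoms, $\tau-\tau_n$ has exact order $1/n$ (Theorem \ref{th-atoms}).

Section \ref{sec-degenerate} allows singular covariances and gives $\tau-\tau_n=O(1/\log n)$ under \eqref{exp-mom}. So we obtain a rate in every case covered by the convergence theorem of \cite{Las}.

Several of our tools come from earlier work. Smoothing a pseudo-moment sequence with a sum-of-squares kernel is the polynomial kernel method, developed on compact sets in \cite{FF,LS}. Lemma \ref{lem-bang} is a quantitative Denjoy--Carleman theorem, and we prove it by Bang's argument \cite{Bang,NSV}. Koehler and Wu \cite{KW} have already derived $L^2$ polynomial approximation rates from a theorem of that kind. We quote the effective Positivstellensatz of Zhao and Gan \cite{ZG}. Pairs of measures with matching moments are a standard source of lower bounds, see e.g.\ \cite{WY}, and ours use the classical products of sinc functions \cite[Chapter 19]{Rudin}. To our knowledge, the results I--III and the two rounding steps behind I (Propositions \ref{prop-signed} and \ref{prop-coupling}) are new.

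\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

We write $\R[z]_k$ for the polynomials of degree at most $k$ in the variables $z$, and $\PP(X)$ for the probability measures on $X$. The input measure $\mu$ always has finite moments of all orders. We identify an absolutely continuous measure with its density. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the model and may change from line to line.

\medskip
\paragraph{The relaxations}
Let $g_0=1$ and $n_0=\max_l\lceil\deg(g_l)/2\rceil$. Let $Q_n$ be the cone of polynomials $\sum_{l=0}^J\sigma_lg_l$ in which each $\sigma_l$ is a sum of squares (SOS) and $\deg(\sigma_lg_l)\le2n$. For $h\in\R[y]$ put
\begin{equation}\label{def-G}
\cG h(\theta)=\Big[\exp\Big(\tfrac12\sum_{i,j}\Sigma_{ij}(\theta)\partial_i\partial_j\Big)h\Big](m(\theta)).
\end{equation}
This is a polynomial in $\theta$ of degree at most $\deg h$. It equals $\int h\dd\cN(m(\theta),\Sigma(\theta))$ wherever $\Sigma(\theta)\succeq0$.

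Let $n\ge n_0$. A pair of linear functionals $\lambda$ on $\R[x,y]_{2n}$ and $\phi$ on $\R[\theta]_{2n}$ is \emph{feasible at order $n$} if $\lambda$ is nonnegative on squares, $\phi$ is nonnegative on $Q_n$, and
\[
\lambda(h(x))=\int h\dd\mu,\qquad \lambda(h(y))=\phi(\cG h)\qquad\text{whenever }\deg h\le2n .
\]
The semidefinite relaxation of \cite{Las} is
\begin{equation}\label{relax}
\tau_n=\tau_n(\mu)=\inf\{\lambda(|x-y|^2):\ (\lambda,\phi)\text{ feasible at order }n\}.
\end{equation}
Clearly $0\le\tau_n\le\tau_{n+1}\le\tau$.

\medskip
\paragraph{Carleman sums}
The numbers in \eqref{def-Lambda} satisfy $1\ge b_{i,1}\ge b_{i,2}\ge\cdots$, so $\Lambda_n\le n$. They also satisfy
\begin{equation}\label{b-compare}
\max\big(1,\|x_i\|_{L^{2k}(\mu)}\big)\le b_{i,k}^{-1}\le\sqrt2\,\max\big(1,\|x_i\|_{L^{2k}(\mu)}\big).
\end{equation}
Hence $\Lambda_n(\mu)\to\infty$ exactly when $\mu$ satisfies the multivariate Carleman condition.

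\medskip
\paragraph{Weighted total variation}
For a signed measure $\xi$ on $\R^d$ let $\|\xi\|_*=\int(1+|u|^2)\dd|\xi|(u)$. Let $(V,Y)$ be a maximal coupling of two probability measures $\xi,\xi'$. Restricted to the event $V\neq Y$, the laws of $V$ and $Y$ are $(\xi-\xi')_+$ and $(\xi-\xi')_-$. Since $|V-Y|^q\le1+2|V|^2+2|Y|^2$ for $1\le q\le2$, we get
\begin{equation}\label{tv-w}
\E|V-Y|^q\le2\|\xi-\xi'\|_*\quad(1\le q\le2),\qquad W_2(\xi,\xi')^2\le2\|\xi-\xi'\|_* .
\end{equation}

\subsection{Intermediate results}

For $f\in\R[\theta]$ let $\|f\|$ be the maximum of $|f|$ on $[-4R,4R]^p$.

\begin{thm}[{Zhao and Gan \cite[Theorem 1.1]{ZG}}]\label{th-ZG}
For each $D$ there is $C_D$, depending only on $D$ and the description \eqref{def-S}, with the following property. If $\deg f\le D$, $\|f\|\le1$ and $f\ge\delta>0$ on $S$, then $f\in Q_k$ whenever $2k\ge C_D\,\delta^{-1/2}\log^2(2/\delta)$.
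\end{thm}

The next lemma says that polynomials of degree $n/2$ approximate all frequencies up to a multiple of $\Lambda_n$.

\begin{lemma}\label{lem-bang}
There are $c_0,C>0$, depending only on $d$, such that the following holds. Let $\eta\in\PP(\R^d)$ have finite moments and let $\Lambda=\Lambda_n(\eta)$. For each $t\in[-c_0\Lambda,c_0\Lambda]^d$, the function $e^{\ii t\cdot x}$ is within distance $Ce^{-c_0\Lambda}$ in $L^4(\eta)$ of a complex polynomial of degree at most $n/2$.
\end{lemma}

\begin{proof}
If $\Lambda\le4d$, use the zero polynomial. Otherwise fix a coordinate $z=x_i$ and put
\[
q=4d,\qquad N=\lfloor n/(2d)\rfloor,\qquad D_k=\|(1+z^2)^{k/2}\|_{L^q(\eta)},\qquad\alpha_k=D_{k-1}/D_k .
\]
By Cauchy--Schwarz, $1\ge\alpha_1\ge\alpha_2\ge\cdots$. Also $(\alpha_1\cdots\alpha_k)^{1/k}=b_{i,2dk}$, with $b$ computed for $\eta$. Let $L=\sum_{k=1}^N\alpha_k$. Carleman's inequality and the monotonicity of $b_{i,k}$ give
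\[
eL\ \ge\ \sum_{k=1}^Nb_{i,2dk}\ \ge\ \frac{\Lambda}{2d}-1\ \ge\ \frac{\Lambda}{4d}.
\]

Let $t\in\R$. By Hahn--Banach, the distance in $L^q(\eta)$ from $e^{\ii tz}$ to the polynomials in $z$ of degree less than $N$ is the supremum of $|F(t)|$ over all functions $F(t)=\int e^{\ii tz}h\dd\eta$ such that $\|h\|_{L^{q/(q-1)}(\eta)}\le1$ and $h$ annihilates these polynomials. Such an $F$ satisfies $|F^{(k)}|\le D_k$ on $\R$ for all $k$, and $F^{(k)}(0)=0$ for $k<N$. We claim that for $j=N,N-1,\ldots,0$,
\[
|F^{(k)}(t)|\le e^{k-j}D_k\qquad\text{for }0\le k\le j\text{ and }|t|\le t_j:=e^{-1}\sum_{j<l\le N}\alpha_l .
\]
This is clear for $j=N$. Assume it for some $j\ge1$, and let $k<j$, $|t|\le t_j$ and $|u|\le\alpha_j/e$. We have $D_{k+l}\le D_k\alpha_j^{-l}$ when $k+l\le j$. Taylor's formula, with the remainder bounded through $|F^{(j)}|\le D_j$, gives
\[
|F^{(k)}(t+u)|\le\sum_{l=0}^{j-k}e^{k+l-j}D_{k+l}\frac{|u|^l}{l!}\le e^{k-j}D_k\sum_{l\ge0}\frac1{l!}=e^{k-j+1}D_k .
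\]
This proves the claim. Taking $j=\lfloor L/2\rfloor$, we get $|F(t)|\le e^{1-L/2}$ for $|t|\le L/(2e)$.

Finally, multiply the $d$ univariate approximants. The product has degree at most $dN\le n/2$, and H\"older's inequality bounds its error in $L^4(\eta)$.
\end{proof}

Fix a real even Schwartz function $\omega$ on $\R^d$ with $\int\omega^2=1$ whose Fourier transform is supported in $[-c_0,c_0]^d$. Then $K_T(u)=T^d\omega(Tu)^2$ is an even probability density, with second moment proportional to $T^{-2}$.

\begin{coro}\label{cor-kernel}
Let $\eta$ be as in Lemma \ref{lem-bang}, with $\int|x|^8\dd\eta\le A$, and let $1\le T\le\Lambda_n(\eta)$. There is a Borel map $u\mapsto a_u$ from $\R^d$ to the real polynomials of degree at most $n/2$, with bounded support and finitely many values, such that the operator $Pf(x)=\int f(u)\,a_u(x)^2\dd u$ satisfies
\[
\|Pf-K_T*f\|_{L^2(\eta)}\le CT^{-4}\qquad\text{for all Borel $f$ with }|f(u)|\le1+|u|^2 .
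\]
Here $C$ depends only on $d$ and $A$.
\end{coro}

\begin{proof}
The function $k_u(x)=T^{d/2}\omega(T(u-x))$ is the integral of $e^{\ii t\cdot x}$ against a complex measure on $[-c_0T,c_0T]^d$ of total variation at most $CT^{d/2}$. The distance to a subspace is a seminorm. So Lemma \ref{lem-bang} provides a polynomial $a_u$, which we may take real, with $\|a_u-k_u\|_{L^4(\eta)}\le CT^{d/2}e^{-c_0T}$. As $u\mapsto k_u$ is uniformly continuous for the sup norm, we may choose $a_u$ piecewise constant on the ball $|u|\le T^2$. Put $a_u=0$ outside this ball.

Inside the ball, $\|a_u^2-k_u^2\|_{L^2(\eta)}\le CT^de^{-c_0T}$. So the ball contributes at most $CT^{3d+4}e^{-c_0T}\le CT^{-4}$ to the error. At a point $x$, its complement contributes at most
\[
T^{-4}\int|u|^2(1+|u|^2)K_T(u-x)\dd u\le CT^{-4}(1+|x|^4).\qedhere
\]
\end{proof}

\section{Main result}

In this section the model is nondegenerate. The three theorems are proved in Section \ref{appendix}.

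\subsection{An error bound for the hierarchy}

\begin{thm}\label{th-main}
Let $\mu\in\PP(\R^d)$ and $\Lambda_n=\Lambda_n(\mu)$. For every $n\ge n_0$ and every pair $(\lambda,\phi)$ feasible at order $n$, there is a finitely supported $\hat\phi\in\PP(S)$ such that
\begin{align}
W_2(\mu,\nu_{\hat\phi})^2&\le\lambda(|x-y|^2)+C\Lambda_n^{-1},\label{main-1}\\
W_2(\mu,\nu_{\hat\phi})&\le\lambda(|x-y|^2)^{1/2}+C\big(\Lambda_n^{-1}+n^{-1/2}\big).\label{main-2}
\end{align}
The constant $C$ depends only on the model and on an upper bound for $\int|x|^8\dd\mu$. In particular,
\begin{equation}\label{main-3}
0\le\tau-\tau_n\le\frac{C}{\Lambda_n},\qquad \sqrt\tau-\sqrt{\tau_n}\le C\Big(\frac1{\Lambda_n}+\frac1{\sqrt n}\Big).
\end{equation}
\end{thm}

\begin{remark}
The measure $\hat\phi$ is built from $\phi$ alone, by solving $O(n^p)$ moment problems of degree two on $S$ (Lemma \ref{lem-round}). If $(\lambda,\phi)$ is optimal, then
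\[
\tau_n\le\tau\le W_2(\mu,\nu_{\hat\phi})^2\le\tau_n+C/\Lambda_n .
\]
So under Carleman's condition, every weak limit point of the rounded optimal solutions solves \eqref{def-tau}.
\end{remark}

\subsection{Matching lower bounds}

Given a sequence $1\le M_1\le M_2\le\cdots$, define
\[
\cM=\Big\{\mu\in\PP(\R^d):\ \int x_i^{2k}\dd\mu\le M_k^{2k}\ \ \forall i\le d,\ k\ge1\Big\},\qquad H_n=\sum_{k=1}^n\frac1{M_k}.
\]

\begin{thm}\label{th-sharp}
There are $c>0$, depending only on the model, and $C$, depending only on the model and $M_4$, such that the following holds.

(i) For every $n\ge n_0$,
\[
\frac c{H_n}\ \le\ \sup_{\mu\in\cM}\big(\tau(\mu)-\tau_n(\mu)\big)\ \le\ \frac C{H_n}.
\]

(ii) For every $n\ge1$ there are $\mu,\mu'\in\cM$ with the same moments up to degree $2n$ and with $\tau(\mu)-\tau(\mu')\ge c/H_n$. Hence no function of these moments approximates $\tau$ on $\cM$ with error less than $c/(2H_n)$.

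(iii) $\tau_n(\mu)\to\tau(\mu)$ for every $\mu\in\cM$ if and only if $\sum_k1/M_k=\infty$.
\end{thm}

With a constant $A\ge1$, the theorem gives the following orders.
\begin{center}
\begin{tabular}{lll}
\hline
$M_k$ & tails of $\mu$ & worst-case order of $\tau-\tau_n$\\
\hline
$A$ & bounded support & $1/n$\\
$A\sqrt k$ & sub-Gaussian & $1/\sqrt n$\\
$Ak^{1/\alpha}$, $\alpha>1$ & $\int e^{a|x|^\alpha}\dd\mu<\infty$ & $n^{-1+1/\alpha}$\\
$Ak$ & condition \eqref{exp-mom} & $1/\log n$\\
$Ak\log(ek)$ & heavier than \eqref{exp-mom} allows & $1/\log\log n$\\
\hline
\end{tabular}
\end{center}

The measures in (ii) depend on $n$. For discrete data we can determine the order of the error on each fixed instance.

\begin{thm}\label{th-atoms}
Let $\mu$ be finitely supported, with at least two atoms. There are $c,C>0$, depending on $\mu$ and the model, such that
\[
\frac cn\le\tau-\tau_n\le\frac Cn\qquad\forall n\ge n_0 .
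\]
\end{thm}

\begin{remark}
Flatness of the moment matrix of $\phi$ does not imply $\tau_n=\tau$. Let $S=\{\theta^0\}$ be described by $g_1$ and $g_2=-|\theta-\theta^0|^2$. Any feasible $\phi$ vanishes on $(\theta_i-\theta^0_i)^2h^2$ for $\deg h<n$, so all its moment matrices have rank one. Yet $\tau_n<\tau$ for all $n$ when $\mu$ is as in Theorem \ref{th-atoms}. The finite convergence statement \cite[Theorem 3.1]{DLM} therefore needs an additional hypothesis, since the regularization term used there is constant in this example. The test in \cite[Theorem 3.8(ii)]{Las}, which also checks the remaining moments, is not affected.
\end{remark}

\subsection{Certifying that a measure is not a mixture}

Under \eqref{exp-mom}, it is shown in \cite{Las} that $\tau>0$ is detected at some finite order. We can bound that order.

\begin{coro}
Let $\mu\in\cM$ and $\tau>0$. If $M_k=A\sqrt k$, then $\tau_n\ge\tau/4$ for all $n\ge\max(n_0,C/\tau)$. If $M_k=Ak$, the same holds for all $n\ge\max(n_0,e^{C/\sqrt\tau})$. Here $C$ depends on the model and on $A$.
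\end{coro}

\begin{proof}
By \eqref{b-compare}, $\Lambda_n\ge c\sqrt n/A$ in the first case and $\Lambda_n\ge c(\log n)/A$ in the second. So the second bound in \eqref{main-3} is at most $\sqrt\tau/2$.
\end{proof}

\section{The degenerate case}\label{sec-degenerate}

The univariate setting of \cite{Las} allows $\sigma=0$, that is, Dirac components. Adding a small Gaussian noise to the second marginal reduces this case to the nondegenerate one, at a polynomial cost.

\begin{thm}\label{th-degenerate}
Assume only that $\Sigma\succeq0$ on $S$. For every $n\ge n_0$ and every pair $(\lambda,\phi)$ feasible at order $n$, there is a finitely supported $\hat\phi\in\PP(S)$ with
\[
W_2(\mu,\nu_{\hat\phi})\le\lambda(|x-y|^2)^{1/2}+C\big(\Lambda_n(\mu)^{-1}+n^{-1/(d+6)}\big),
\]
where $C$ depends only on the model and on an upper bound for $\int|x|^8\dd\mu$.
\end{thm}

The proof is in Section \ref{appendix}. Since $\tau\le C$, it follows that
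\[
\tau-\tau_n\le C\big(\Lambda_n(\mu)^{-1}+n^{-1/(d+6)}\big).
\]
Under \eqref{exp-mom} this is $O(1/\log n)$. We do not claim that the exponent $1/(d+6)$ is sharp.

\section{Conclusion}

Carleman's series enters \cite{Las,DLM} as a condition for convergence. We have shown that its partial sums also give the rate. For nondegenerate models, the semidefinite relaxations are as accurate in the worst case as any method based on the same moments, up to a constant factor, and they always yield a nearly optimal finite mixture. We leave open the exact rate for degenerate models when $\mu$ has light tails, and the dependence of the constants on the dimension.

\section{Appendix}\label{appendix}

The upper bounds are proved in three steps. We first round $\phi$, and show that the $y$-marginal of $\lambda$ is represented by a signed measure within $O(1/n)$ of a true mixture. We then round $\lambda$ to a true coupling. Finally we use the smoothness of the mixture to see that smoothing it at scale $n^{-1/2}$ changes it by only $O(1/n)$.

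\subsection{Rounding the mixing measure}

Let $S_r=\{w\in\mathbb{C}^p:\operatorname{dist}(w,S)\le r\}$.

\begin{lemma}\label{lem-round}
There is $n_1$, depending only on the model, such that the following holds for $n\ge n_1$. Let $\phi$ be a linear functional on $\R[\theta]_{2n}$ that is nonnegative on $Q_n$, with $\phi(1)=1$. There is a finitely supported $\hat\phi\in\PP(S)$ such that, for all $r\in(0,1]$ and all $F\in\R[\theta]$ with $\deg F\le cr^2n$,
\[
\Big|\phi(F)-\int F\dd\hat\phi\Big|\le\frac C{r^2n}\,\sup_{S_r}|F| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a partition of $\phi$.}
Let $N=\lfloor n/(4p)\rfloor$ and $t_i=\frac12+\frac{\theta_i}{4R}$, so that $\frac14\le t_i\le\frac34$ on $S$. For $j\in\{0,\ldots,N\}^p$ define the Bernstein polynomial $B_j$ and the node $z^j$ by
\[
B_j=\prod_{i=1}^p\binom N{j_i}t_i^{j_i}(1-t_i)^{N-j_i},\qquad z^j_i=4R\Big(\frac{j_i}N-\frac12\Big).
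\]
Then $\sum_jB_j=1$ and $\deg B_j\le n/4$. Each $B_j$ is a square times a product $w_j$ of distinct factors among the $t_i$ and $1-t_i$.

Let $f\in\R[\theta]_2$ be nonnegative on $S$, with $\|f\|\le1$. The polynomial $w_j(f+1/n)$ has degree at most $2p+2$ and norm at most $C$, and it is at least $4^{-2p}/n$ on $S$. By Theorem \ref{th-ZG} it belongs to $Q_{\lfloor n/4\rfloor}$ when $n\ge n_1$. Taking $f=0$ shows that $w_j$ does too. Hence the functionals $\phi_j(h)=\phi(B_jh)$ and their masses $\pi_j=\phi_j(1)$ satisfy
\begin{align}
\phi_j(h^2)&\ge0&&\text{if }\deg h\le n/2,\label{loc-a}\\
\phi_j(f)&\ge-\pi_j\|f\|/n&&\text{if }\deg f\le2\text{ and }f\ge0\text{ on }S.\label{loc-b}
\end{align}
In particular $\pi_j\ge0$, and $\sum_j\pi_j=1$. If $\pi_j=0$, then by Cauchy--Schwarz $\phi_j$ vanishes in degrees up to $n/2$. We discard these indices.

For the other indices, the minimax theorem and \eqref{loc-b} give
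\[
\min_{\xi\in\PP(S)}\ \max_{f}\Big(\int f\dd\xi-\frac{\phi_j(f)}{\pi_j}\Big)=\max_f\Big(\min_Sf-\frac{\phi_j(f)}{\pi_j}\Big)\le\frac2n ,
\]
where $f$ ranges over the unit ball of $(\R[\theta]_2,\|\cdot\|)$. So there is $\hat\phi_j\in\PP(S)$ with
\begin{equation}\label{loc-c}
\Big|\phi_j(f)-\pi_j\int f\dd\hat\phi_j\Big|\le\frac{2\pi_j\|f\|}n\qquad\forall f\in\R[\theta]_2 .
\end{equation}
By Carath\'eodory's theorem we may take $\hat\phi_j$ with at most $\binom{p+2}2$ atoms. Put $\hat\phi=\sum_j\pi_j\hat\phi_j$.

\emph{Step 2: concentration of the pieces.}
Let $\theta^j$ be a point of $S$ nearest to $z^j$. We claim that
\begin{equation}\label{conc}
\sum_j\big|\phi_j\big((\theta-\theta^j)^\beta\big)\big|\le(Ck/n)^{k/2}\qquad\text{if }1\le|\beta|=k\le n/4 .
\end{equation}
The polynomial $\sum_jB_j\,(\theta_i-z^j_i)^{2k}$ depends only on $\theta_i$ and has degree at most $n$. On $[-R,R]$ it equals $(4R/N)^{2k}$ times the $2k$-th central moment of the binomial law with parameters $N,t_i$. By Hoeffding's inequality it is at most $(Ck/n)^k$ there. By the Markov--Luk\'acs theorem, a polynomial in $\theta_i$ of degree at most $2n$ that is nonnegative on $[-R,R]$ has the form $\sigma_0+(R^2-\theta_i^2)\sigma_1$, with $\sigma_0,\sigma_1$ SOS and both terms of degree at most $2n$. It therefore lies in $Q_n$. Thus
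\begin{equation}\label{conc-1}
\sum_j\sum_i\phi_j\big((\theta_i-z_i^j)^{2k}\big)\le(Ck/n)^k .
\end{equation}

Let $\delta_j=|z^j-\theta^j|$. Applying \eqref{loc-b} to $|\theta-z^j|^2-\delta_j^2$ gives
\[
\delta_j^2\le\sum_i\frac{\phi_j((\theta_i-z^j_i)^2)}{\pi_j}+\frac Cn .
\]
For affine $h$, the sequence $\phi_j(h^{2l})/\pi_j$, $0\le l\le k$, starts at $1$ and is log-convex by \eqref{loc-a}. So $(\phi_j(h^2)/\pi_j)^k\le\phi_j(h^{2k})/\pi_j$. Together with \eqref{conc-1}, this yields $\sum_j\pi_j\delta_j^{2k}\le(Ck/n)^k$.

The univariate polynomial $4^k\big((\theta_i-z_i^j)^{2k}+\delta_j^{2k}\big)-(\theta_i-\theta_i^j)^{2k}$ is nonnegative, hence SOS. So \eqref{conc-1} remains true with $\theta^j$ in place of $z^j$. By Hurwitz's SOS form of the arithmetic--geometric mean inequality \cite{Hur}, $\sum_iu_i^{2k}-u^{2\beta}$ is SOS when $|\beta|=k$. Therefore $\sum_j\phi_j((\theta-\theta^j)^{2\beta})\le(Ck/n)^k$. Now \eqref{conc} follows from $|\phi_j(h)|\le\pi_j^{1/2}\phi_j(h^2)^{1/2}$ and Cauchy--Schwarz in $j$.

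\emph{Step 3: Taylor expansion.}
Assume $|F|\le1$ on $S_r$. By Cauchy's estimates, the Taylor coefficients of order $k$ of $F$ at $\theta^j$ are at most $(\sqrt p/r)^k$ in modulus, and there are at most $p^k$ of them. Let $\ell_j$ be the affine part of this expansion. If $c$ is small and $\deg F\le cr^2n$, then \eqref{conc} gives
\[
\sum_j|\phi_j(F-\ell_j)|\le\sum_{k=2}^{\deg F}\Big(\frac{Ck}{r^2n}\Big)^{k/2}\le\frac C{r^2n}\sum_{k\ge2}k\,2^{2-k}.
\]
On $S$ we have $|F-\ell_j|\le Cr^{-2}|\theta-\theta^j|^2$. This follows from the expansion when $|\theta-\theta^j|\le r/(2p^{3/2})$, and otherwise from $|F|\le1$ and $|\ell_j|\le1+p|\theta-\theta^j|/r$. By \eqref{loc-c} and \eqref{conc},
\[
\sum_j\pi_j\int|F-\ell_j|\dd\hat\phi_j\le\frac C{r^2}\sum_j\Big(\phi_j(|\theta-\theta^j|^2)+\frac{C\pi_j}n\Big)\le\frac C{r^2n}.
\]
Finally $\|\ell_j\|\le C/r$, so \eqref{loc-c} gives $\sum_j|\phi_j(\ell_j)-\pi_j\int\ell_j\dd\hat\phi_j|\le C/(rn)$. Adding the three bounds proves the lemma.
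\end{proof}

For $s\in[0,1]$ let $\Sigma_s=\Sigma+s^2I$, and define $\cG_s$ by \eqref{def-G} with $\Sigma_s$ in place of $\Sigma$.

\begin{proposition}\label{prop-signed}
Let $n,\phi,\hat\phi$ be as in Lemma \ref{lem-round}. Let $s\in[0,1]$ and $\kappa\in(0,1]$ satisfy $\Sigma_s\succeq\kappa I$ on $S$, and put
\[
\hat\nu=\nu_{\hat\phi}*\cN(0,s^2I),\qquad \delta=\kappa^{-2-d/2}/n .
\]
There are a Gaussian measure $\Gamma$, depending only on the model, and a signed measure $\tilde\nu$ such that
\[
|\tilde\nu-\hat\nu|\le C\delta\,\Gamma,\qquad\int h\dd\tilde\nu=\phi(\cG_sh)\quad\text{whenever }\deg h\le c/\delta .
\]
\end{proposition}

\begin{proof}
Take $r=c\kappa$ so small that $\|\Sigma(w)-\Sigma(\theta)\|_{\rm op}\le\kappa/4$ and $|m(w)-m(\theta)|\le\kappa$ for all $\theta\in S$ and $w\in\mathbb{C}^p$ with $|w-\theta|\le r$. Fix such $\theta$ and $w$, and let $U=\Sigma_s(\theta)^{-1/2}$. Then $\Sigma_s(w)^{-1}=U(I+E)U$ with $\|E\|_{\rm op}\le1/3$, and $|\det\Sigma_s(w)|\ge(3\kappa/4)^d$.

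For $y\in\R^d$ put $\xi=U(y-m(\theta))$. Since $|U(m(w)-m(\theta))|\le1$,
\[
\operatorname{Re}\,(y-m(w))^T\Sigma_s(w)^{-1}(y-m(w))\ge\tfrac23|\xi|^2-\tfrac83|\xi|-\tfrac43\ge c|y|^2-C .
\]
So the Gaussian density with parameters $(m(w),\Sigma_s(w))$, continued holomorphically in $w$ to the ball $|w-\theta|\le r$, has modulus at most $C\kappa^{-d/2}\Gamma(y)$ for a fixed Gaussian $\Gamma$. By analytic continuation, the integral of a polynomial $h$ against this density is $\cG_sh(w)$. Hence $\sup_{S_r}|\cG_sh|\le C\kappa^{-d/2}\int|h|\dd\Gamma$.

As $1/\delta\le\kappa^2n$, Lemma \ref{lem-round} gives
\[
\Big|\phi(\cG_sh)-\int h\dd\hat\nu\Big|\le C\delta\int|h|\dd\Gamma\qquad\text{for }\deg h\le c/\delta .
\]
By Hahn--Banach in $L^1(\Gamma)$, the functional inside the absolute value equals $\int hf\dd\Gamma$ for some $f$ with $|f|\le C\delta$. Take $\tilde\nu=\hat\nu+f\,\Gamma$.
\end{proof}

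\subsection{Rounding the coupling}

\begin{proposition}\label{prop-coupling}
Let $\mu,\eta\in\PP(\R^d)$ have finite moments, with $\int|x|^8\dd\mu\le A$ and $\int|y|^8\dd\eta\le A$. Let $\tilde\nu$ be a signed measure with $|\tilde\nu|\le A\eta$, and let $n'\le n$. Let $\lambda$ be a linear functional on $\R[x,y]_{2n}$ that is nonnegative on squares and satisfies
\[
\lambda(h(x))=\int h\dd\mu\quad(\deg h\le2n),\qquad\lambda(h(y))=\int h\dd\tilde\nu\quad(\deg h\le2n').
\]
Let $1\le T\le\Lambda_n(\mu)$, $1\le T'\le\Lambda_{n'}(\eta)$ and $\eps=T^{-4}+T'^{-4}$. If $\eps\le c$, there is $\rho\in\PP(\R^{2d})$, with marginals $\rho_1,\rho_2$, such that
\begin{gather*}
\|\rho_1-\mu*K_T\|_*+\|\rho_2-\tilde\nu*K_{T'}\|_*\le C\eps,\\
\int|u-v|^2\dd\rho(u,v)\le\lambda(|x-y|^2)+C(T^{-2}+T'^{-2}).
\end{gather*}
Here $c$ and $C$ depend only on $d$ and $A$.
\end{proposition}

\begin{proof}
Apply Corollary \ref{cor-kernel} to $(\mu,n,T)$ and to $(\eta,n',T')$. This gives polynomials $a_u(x)$, $a'_v(y)$ and operators $P$, $P'$. Define
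\[
\rho^0(u,v)=\lambda\big(a_u(x)^2\,a'_v(y)^2\big).
\]
Since $\deg(a_ua'_v)\le n$, this is a nonnegative function. It is bounded and compactly supported. For $f,g$ bounded in modulus by $1+|\cdot|^2$, we have
\[
\iint f(u)g(v)\rho^0(u,v)\dd u\dd v=\lambda\big(Pf(x)\,P'g(y)\big).
\]

The form $(h,h')\mapsto\lambda(hh')$ is positive semidefinite on $\R[x,y]_n$. Let $\|h\|_\lambda$ be its seminorm. For $h\in\R[x]_n$ it equals $\|h\|_{L^2(\mu)}$, and for $h\in\R[y]_{n'}$ it is at most $A^{1/2}\|h\|_{L^2(\eta)}$. Convolution with $K_T$ or $K_{T'}$ fixes affine functions. So Corollary \ref{cor-kernel} gives $\|Pf\|_\lambda+\|P'g\|_\lambda\le C$ and
\[
\|P1-1\|_\lambda+\|Pu_i-x_i\|_\lambda+\|P'1-1\|_\lambda+\|P'v_i-y_i\|_\lambda\le C\eps .
\]
By Cauchy--Schwarz and Corollary \ref{cor-kernel} again, uniformly in $f$ and $g$,
\begin{align*}
\iint f(u)\rho^0&=\lambda(Pf)+O(\eps)=\int f\dd(\mu*K_T)+O(\eps),\\
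\iint g(v)\rho^0&=\lambda(P'g)+O(\eps)=\int g\dd(\tilde\nu*K_{T'})+O(\eps),\\
\iint u\cdot v\,\rho^0&=\sum_i\lambda(Pu_i\,P'v_i)=\lambda(x\cdot y)+O(\eps).
\end{align*}
Taking $f=g=|\cdot|^2$ shows that $\iint|u-v|^2\rho^0=\lambda(|x-y|^2)+O(T^{-2}+T'^{-2})$. Taking $f=1$ shows that $\rho^0$ has mass $1+O(\eps)$. Its second moments are bounded, so dividing $\rho^0$ by its mass gives the required $\rho$.
\end{proof}

\subsection{Proof of Theorems \ref{th-main} and \ref{th-degenerate}}

Here constants may also depend on an upper bound for $\int|x|^8\dd\mu$. Write $\Lambda=\Lambda_n(\mu)$ and $\vartheta=\lambda(|x-y|^2)\ge0$. Every mixture satisfies $W_2(\mu,\nu_{\hat\phi})\le C$. So we may assume that $\Lambda$, and hence $n\ge\Lambda$, exceeds any given constant.

\emph{Step 1: the bounds on the distance.}
For Theorem \ref{th-main}, take $s=0$ and a constant $\kappa$, so that $\delta$ is a constant multiple of $1/n$. For Theorem \ref{th-degenerate}, take $s=n^{-1/(d+6)}$ and $\kappa=s^2$, so that $\delta=s^2$. Let $\hat\phi,\hat\nu,\tilde\nu,\Gamma$ be given by Lemma \ref{lem-round} and Proposition \ref{prop-signed}.

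With $G$ a standard Gaussian vector, define $\lambda_s(h)=\lambda(\E\,h(x,y+sG))$. This functional is nonnegative on squares and has the same $x$-marginal as $\lambda$. It also satisfies $\lambda_s(h(y))=\phi(\cG_sh)$ and $\lambda_s(|x-y|^2)=\vartheta+ds^2$.

Put $\eta=(\hat\nu+\Gamma)/2$, so that $|\tilde\nu|\le C\eta$. As $\eta$ is a Gaussian mixture with bounded parameters, $\Lambda_k(\eta)\ge c\sqrt k$ for all $k$. So Proposition \ref{prop-coupling} applies to $\lambda_s$ with $n'=\lfloor c/\delta\rfloor$, $T=\Lambda$ and $T'=c'\delta^{-1/2}$, for small constants $c,c'$. Then $\eps\le C(\Lambda^{-4}+\delta^2)$. Using \eqref{tv-w} and $W_2(\mu,\mu*K_T)\le C/T$, we obtain
\begin{align}
W_2(\mu,\rho_1)&\le C(\Lambda^{-1}+\delta),\label{e1}\\
W_2(\rho_1,\rho_2)^2&\le\vartheta+C(\Lambda^{-2}+\delta),\label{e2}\\
\|\rho_2-\hat\nu*K_{T'}\|_*&\le C(\Lambda^{-4}+\delta).\label{e3}
\end{align}
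Also $W_2(\hat\nu*K_{T'},\nu_{\hat\phi})\le C(1/T'+s)\le C\sqrt\delta$. The triangle inequality and \eqref{tv-w} now give
\[
W_2(\mu,\nu_{\hat\phi})\le\sqrt\vartheta+C\big(\Lambda^{-1}+\sqrt\delta\big).
\]
This proves \eqref{main-2} and Theorem \ref{th-degenerate}.

\emph{Step 2: the bound on the squared distance.}
Let the model be nondegenerate. Then $\hat\nu=\nu_{\hat\phi}$ and $\delta\le C/n\le C/\Lambda$. Since $\vartheta\le2\lambda(|x|^2+|y|^2)\le C$, the bounds \eqref{e1} and \eqref{e2} imply
\begin{equation}\label{e4}
W_2(\mu,\rho_2)^2\le\vartheta+C/\Lambda .
\end{equation}
Nondegeneracy gives $\int(1+|y|^2)\,|\nabla^2\hat\nu(y)|\dd y\le C$. Expand $\hat\nu(y-z)$ to second order in $z$. The linear term integrates to zero against the even kernel $K_{T'}$, so
\[
\|\hat\nu*K_{T'}-\hat\nu\|_*\le C\int|z|^2(1+|z|^2)K_{T'}(z)\dd z\le C/n .
\]
With \eqref{e3}, this yields $\|\rho_2-\hat\nu\|_*\le C\gamma$, where $\gamma=\Lambda^{-4}+n^{-1}\le2/\Lambda$.

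By gluing, choose $(X,V,Y)$ such that $(X,V)$ is an optimal coupling of $(\mu,\rho_2)$ and $(V,Y)$ is a maximal coupling of $(\rho_2,\hat\nu)$. Then
\[
W_2(\mu,\hat\nu)^2\le\E|X-Y|^2=\E|X-V|^2+\big(\E|Y|^2-\E|V|^2\big)+2\,\E\,X\cdot(V-Y).
\]
The first term is bounded by \eqref{e4}, and the second is at most $C\gamma$. For the third, H\"older's inequality and \eqref{tv-w} give
\begin{equation}\label{e5}
\E\,|X_i|\,|V-Y|\le C\,b_{i,k}^{-1}\,\gamma^{1-1/(2k)}\qquad\forall k\ge1,
\end{equation}
with $C$ independent of $k$.

If $\Lambda\le n^{1/4}$, then $\gamma\le2\Lambda^{-4}$, and \eqref{e5} with $k=1$ is at most $C\Lambda^{-2}$. If $\Lambda>n^{1/4}$, then $\gamma\le2/n$, and we take $k=\lceil\Lambda/2\rceil$. By monotonicity $\Lambda\le k-1+nb_{i,k}$, so $b_{i,k}^{-1}\le2n/\Lambda$. Then \eqref{e5} is at most $Cn^{1/\Lambda}/\Lambda\le C/\Lambda$. This proves \eqref{main-1}.

Finally, \eqref{main-3} follows from $\tau\le W_2(\mu,\nu_{\hat\phi})^2$ by taking the infimum over feasible pairs. \qed

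\subsection{Proof of Theorem \ref{th-sharp}}

For $\mu\in\cM$, \eqref{b-compare} gives $\Lambda_n(\mu)\ge H_n/\sqrt2$, and $\int|x|^8\dd\mu\le d^4M_4^8$. So Theorem \ref{th-main} gives the upper bound in (i) and the ``if'' part of (iii). The lower bound in (i) follows from (ii), because $\tau_n(\mu)=\tau_n(\mu')\le\tau(\mu')$. We now prove (ii). Write $H=H_n$.

\emph{Step 1: two laws with the same moments.}
Fix a real even Schwartz function $\zeta$ on $\R$ such that $\widehat\zeta(t)=\int e^{\ii tz}\zeta(z)\dd z$ equals $1$ on $[-4,4]$. For a small $\eps\in(0,\frac12]$, to be chosen below, let
\[
f(z)=\tfrac12\big(\zeta(z+\eps)+\zeta(z-\eps)\big)-\zeta(z),\qquad\text{so that}\quad\int(1+z^2)|f|\dd z\le C\eps^2 .
\]
We require $\eps^2+\int|f|\le1$. Consider the symmetric positive measures
\[
\chi=\delta_0+f_+\dd z,\qquad\chi'=\tfrac12(\delta_\eps+\delta_{-\eps})+f_-\dd z .
\]
Their Fourier transforms differ by $(1-\cos\eps t)(1-\widehat\zeta(t))$, which vanishes on $[-4,4]$. With $\operatorname{sinc}z=(\sin z)/z$, put
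\[
\Pi(z)=\prod_{k=1}^n\operatorname{sinc}^2\Big(\frac z{HM_k}\Big),\qquad\Psi(z)=M_n\sin\Big(\frac z{HM_n}\Big).
\]
The function $\Pi\ge0$ is the characteristic function of a symmetric law on $[-2,2]$. Since $HM_n\ge n$, each power $\Psi^l$ with $l\le2n$ is a trigonometric polynomial with frequencies in $[-2,2]$. Hence
\begin{equation}\label{match}
\int\Psi^l\,\Pi\dd\chi=\int\Psi^l\,\Pi\dd\chi'\qquad(0\le l\le2n).
\end{equation}
Let $Z\in[1,2]$ be the common value for $l=0$. Let $X$ and $X'$ be random variables whose laws are the images of $\Pi\chi/Z$ and $\Pi\chi'/Z$ under $\Psi$. Let $\mu$ and $\mu'$ be the laws of $(X,0,\ldots,0)$ and $(X',0,\ldots,0)$. By \eqref{match}, they have the same moments up to degree $2n$.

\emph{Step 2: both laws belong to $\cM$.}
For $k\le n$ and $z\neq0$,
\[
\Psi(z)^{2k}\,\Pi(z)\le(z/H)^{2k}\prod_{l\le k}(HM_l/z)^2\le M_k^{2k}.
\]
For $k>n$ the same bound follows from $|\Psi|\le M_n$ and $\Pi\le1$. As $1/H\le M_1$, both $\E X^{2k}$ and $\E X'^{2k}$ are at most $(\eps/H)^{2k}+M_k^{2k}\int|f|\le M_k^{2k}$.

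\emph{Step 3: comparison of the distances.}
We have $|\Psi(z)|\le|z|/H$, $\Psi(\eps)\ge\eps/(2H)$ and $\Pi(\eps)\ge\cos2\eps\ge\frac12$. Therefore
\[
\|X\|_{3/2}\le C\eps^{4/3}/H,\qquad\E|X'|\ge\eps/(8H).
\]
Let $\phi\in\PP(S)$ and $Y\sim\nu_\phi$. Under every coupling,
\[
\E XY_1\le\|X\|_{3/2}\|Y_1\|_3\le C\eps^{4/3}/H .
\]
Let $y_0$ be the median of $Y_1$. Since $X'$ is symmetric, we can realize it as $|X'|\operatorname{sign}(Y_1-y_0)$ with $|X'|$ independent of $Y$. By nondegeneracy the density of $Y_1$ is at most $C$, so under this coupling
\[
\E X'Y_1=\E|X'|\;\E|Y_1-y_0|\ge c\,\eps/H .
\]
Fix $\eps$, depending only on the model, so small that $C\eps^{4/3}\le c\eps/2$. As $\E X^2=\E X'^2$, we get
\[
W_2(\mu',\nu_\phi)^2\le W_2(\mu,\nu_\phi)^2-c\eps/H\qquad\forall\phi\in\PP(S).
\]
Minimizing over $\phi$ proves (ii).

\emph{Step 4: a convergent series.}
Suppose that $H=\sum_{k\ge1}1/M_k<\infty$. Repeat the construction with the infinite product $\Pi$ and with $\Psi(z)=z/H$. For every $l$, the function $z^l\Pi(z)$ is integrable and its Fourier transform is supported in $[-2,2]$. So \eqref{match} holds for all $l$. The first bound of Step 2 now holds for all $k$, and Step 3 is unchanged. This gives a single $\mu\in\cM$ with $\tau_n(\mu)\le\tau(\mu)-c/H$ for all $n$, which completes (iii). \qed

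\subsection{Proof of Theorem \ref{th-atoms}}

Here constants may also depend on $\mu=\sum_iw_i\delta_{x^i}$, where the $x^i$ are distinct and $w_i>0$. Since $\Lambda_n(\mu)\ge cn$, the upper bound follows from Theorem \ref{th-main}. As $\tau_n$ is nondecreasing, it suffices to prove the lower bound for large $n$.

Let $\phi^*$ be optimal in \eqref{def-tau} and put $\nu^*=\nu_{\phi^*}$. We construct $\nu'\in\PP(\R^d)$ with the same moments as $\nu^*$ up to degree $2n$ and with $W_2(\mu,\nu')^2\le\tau-c/n$. An optimal coupling of $(\mu,\nu')$, together with $\phi^*$, is then feasible at order $n$, which proves the theorem.

\emph{Step 1: a kink in the optimal potential.}
By Kantorovich duality there are numbers $\beta_i$ such that
\[
\tau=\sum_iw_i\beta_i+\int\psi\dd\nu^*,\qquad\psi(y)=\min_i\big(|x^i-y|^2-\beta_i\big),
\]
and such that the polyhedron $V_i$ on which index $i$ attains the minimum has $\nu^*(V_i)=w_i$. These polyhedra cover $\R^d$ and have nonempty disjoint interiors. So two of them, say $V_1$ and $V_2$, meet along a facet.

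Choose orthonormal coordinates $y=(t,y')\in\R\times\R^{d-1}$, centred at a relative interior point of this common facet, with the $t$-axis normal to it. For some $a>0$, in the cylinder $\{|t|\le a,\ |y'|\le a\}$ the cells $V_1,V_2$ are the two halves $\pm t\ge0$, and
\begin{equation}\label{kink}
\psi(y)=q(y)-|x^1-x^2|\,|t|
\end{equation}
for a quadratic polynomial $q$. By nondegeneracy there is $\sigma>0$ such that $\nu^*(t,y')\ge c\,e^{-t^2/(4\sigma^2)}$ for all $t\in\R$ and $|y'|\le a$.

\emph{Step 2: a perturbation with vanishing moments.}
Let $\varphi$ be a smooth probability density supported in $[5,6]$, and let $\zeta$ be the second derivative of $t\mapsto\int\varphi(\xi)\cos(\xi t)\dd\xi$. Then $\zeta$ is an even Schwartz function, and $\int|t|\zeta(t)\dd t=2$.

Let $\mathsf P$ be the orthogonal projection of $L^2(\cN(0,1))$ onto the polynomials of degree at most $2n$. The Hermite polynomials are $\mathrm{He}_k(t)=\E(t+\ii G)^k$ with $G\sim\cN(0,1)$, and $e^{\ii\xi t}=e^{-\xi^2/2}\sum_k(\ii\xi)^k\mathrm{He}_k(t)/k!$. Hence, for $|\xi|\ge5\sqrt n$,
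\[
|\mathsf Pe^{\ii\xi t}|\le e^{-\xi^2/2}\,4^n\,\E\,e^{|\xi|\,|t+\ii G|/2}\le2\cdot4^ne^{-\xi^2/8}e^{t^2/4}\le2e^{-n}e^{t^2/4}.
\]
So the function $\zeta_n(t)=\zeta(\sqrt n\,t)$ satisfies $|\mathsf P\zeta_n(t)|\le Ce^{-n}e^{t^2/4}$. Define $f_n$ by
\[
f_n(\sigma t)=(\zeta_n-\mathsf P\zeta_n)(t)\,e^{-t^2/2}.
\]
Then $f_n$ is even, and $\int t^kf_n\dd t=0$ for $k\le2n$. In particular $\int_0^\infty f_n=0$. Moreover $|f_n(t)|\le Ce^{-t^2/(4\sigma^2)}$, and
\begin{equation}\label{fn}
\int|t|f_n(t)\dd t=\frac{2\sigma^2+o(1)}n,\qquad\int_{|t|>a}(1+t^2)|f_n(t)|\dd t=O(n^{-4}).
\end{equation}
Put $\nu'(t,y')=\nu^*(t,y')+\kappa f_n(t)\mathbf 1_{|y'|\le a}$, where the constant $\kappa>0$ is so small that $\nu'\ge0$ for all $n$. Then $\nu'$ is a probability measure with the same moments as $\nu^*$ up to degree $2n$.

\emph{Step 3: the gain in cost.}
By $\int_0^\infty f_n=0$ and \eqref{fn}, we have $\nu'(V_i)=w_i+O(n^{-4})$ for all $i$. So $\mu'=\sum_i\nu'(V_i)\delta_{x^i}$ satisfies $W_2(\mu,\mu')=O(n^{-2})$. Since $\nu'-\nu^*$ annihilates $q$, \eqref{kink} and \eqref{fn} give $\int\psi\dd(\nu'-\nu^*)\le-c/n$ for large $n$. Transporting each $V_i$ to $x^i$, we find
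\[
W_2(\mu',\nu')^2\le\sum_i\beta_i\nu'(V_i)+\int\psi\dd\nu'\le\tau-\frac cn+O(n^{-4}).
\]
By the triangle inequality, $W_2(\mu,\nu')^2\le\tau-c/n+O(n^{-2})$, as required. \qed

\end{document}
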